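# Sensing Capacity of Adaptive Sensor Networks: Tradeoffs of SNR, Sparsity and Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Aeron, Zhao and Saligrama bounded the sensing capacity of a Gaussian matrix by $\frac12\ln(1+\rho\alpha)/R_X(d_0)$, where $\rho$ is the row power, $\alpha$ the sparsity and $R_X$ the rate distortion function. We allow arbitrary rows of the same power, chosen from earlier measurements, and prove a converse for i.i.d. sparse signals of finite power. For Bernoulli signals with Hamming distortion $d_0=b\alpha$, the capacity is asymptotic to the smaller of $\rho/(2\ln(1/b))$ and $\frac12\ln(1+\rho)/R_X(d_0)$. This holds as $b\to0$, uniformly in $\alpha\le1/2$ and $\rho$. It also holds for fixed $b$ when $\alpha\to0$ and $\rho\alpha$ tends to zero or infinity. For any fixed amplitude law of unit power, fixed relative squared error and fixed $\rho\alpha$, the number of sensors needed per target stays bounded as $\alpha\to0$. In every statement the signal dimension tends to infinity first.**

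## I. Introduction

A network of $m$ sensors takes noisy linear measurements of a signal with $n$ components, of which a fraction $\alpha$ are nonzero. We call these components *targets*. The sensing capacity is the largest ratio $n/m$ that permits reconstruction within distortion $d_0$. The main theorem of Aeron, Zhao and Saligrama [1, Theorem 3.1] states that an i.i.d. Gaussian matrix with row power $\rho$ has capacity

$$C(d_0)\le\frac{\frac12\ln(1+\rho\alpha)}{R_X(d_0)}.\tag{1}$$

Thus rare targets are expensive. At fixed $\rho$ and fixed relative distortion, the capacity vanishes with $\alpha$. At fixed $\rho\alpha$, each target needs order $\ln(1/\alpha)$ sensors.

Later work sharpened (1) for matrices drawn in advance. Bounds for support recovery appear in [15]. The exact information and mean square error are known for Gaussian matrices [4], [16], and rotationally invariant matrices are studied in [10].

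A sensor array can also be steered using what has already been measured, and then less is known. For $k$ targets, the procedures of [7], [11] save energy but take order $k\ln n$ or $k\ln(n/k)$ measurements. The procedures of [8], [13] take order $k\ln\ln(n/k)$. Lower bounds appear in [2], [3], [5], [9], [14].

This paper removes both assumptions behind (1): that the matrix is Gaussian and that it is drawn in advance. We obtain three results.

1. A converse holds for all adaptive strategies. Its nonadaptive case includes (1).
2. For Bernoulli signals we find the capacity with its leading constant, in the three limits listed in the abstract. Adaptivity replaces $\ln(1+\rho\alpha)$ in (1) by $\ln(1+\rho)$, subject to a separate energy limit.
3. For any fixed amplitude law of unit power, fixed relative squared error and fixed $\rho\alpha$, order $k$ measurements suffice, with no factor $\ln\ln(n/k)$.

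The mechanism is simple. A search that has narrowed to a small region can use a large gain at little cost in row power. Searches at different depths can therefore occupy different amplitude ranges of one measurement.

Section II fixes the model and Section III states the results. Section IV constructs the sensing strategies, and Section V compares them with earlier ones. The theorems are proved in the Appendix.

## II. Problem Set-up

### A. Signal and sensing strategy

*Definition 2.1:* The components of $\mathbf X\in\mathbb R^n$ are i.i.d. Each is zero with probability $1-\alpha$. Otherwise it is distributed as an amplitude $A$, where $A\ne0$ almost surely and $\mathbf EA^2=1$. The signal is *Bernoulli* if $A=1$.

*Definition 2.2:* A *strategy* observes
$$Y_t=\langle\mathbf g_t,\mathbf X\rangle+N_t,\qquad t=1,\dots,m,$$
with independent standard Gaussian noises $N_t$. The row $\mathbf g_t$ is a function of $Y_1,\dots,Y_{t-1}$ and of an independent random seed known to the decoder. The strategy is *nonadaptive* if the rows depend on the seed alone. Its *energy* is $\sum_t\|\mathbf g_t\|^2$, and it has *power* $\rho$ if the expected energy is at most $m\rho$.

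As in [1], the constraint is on the rows and not on the received signal. All our lower bounds on capacity hold under the stricter constraint $\|\mathbf g_t\|^2\le\rho$ for every $t$.

### B. Sensing capacity

*Definition 2.3:* A rate $R$ is *achievable* if there are strategies of power $\rho$ and decoders with $n\to\infty$, $n/m\to R$ and
$$\Pr\Big(\frac1n\sum_i d(X_i,\hat X_i)>d_0\Big)\to0.$$
The *adaptive sensing capacity* $C_{\rm ad}(d_0)$ is the supremum of the achievable rates.

Logarithms are natural. We write $H(\cdot)$ for binary entropy, $D(\cdot\|\cdot)$ for divergence and $L=\ln(1/\alpha)$. For $\alpha\le1/2$ we have $\alpha L\le H(\alpha)\le3\alpha L$.

The zero estimate has squared error $\alpha$, and for Bernoulli signals it has Hamming distortion $\alpha$. We therefore write $d_0=b\alpha$ with $0<b<1$.

## III. Main Results

### A. Upper bound on sensing capacity

**Theorem 3.1:** Let $d\ge0$ satisfy $\mathbf E\,d(X,x_0)<\infty$ for some $x_0$. Suppose $R_X$ is positive, finite and continuous at $d_0$. Then $C=C_{\rm ad}(d_0)$ satisfies
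$$C\,R_X(d_0)\le\operatorname{arsinh}\Big(\tfrac12\sqrt{\rho\alpha C}\Big)\le\tfrac12\ln(2+\rho\alpha C).\tag{2}$$
Every rate achieved by nonadaptive strategies also satisfies (1).

*Proof:* See Appendix A. ∎

The first inequality in (2) is stronger than (1) at rates below $\rho\alpha/(1+\rho\alpha)$. At high rates it leaves more room, and the next theorem shows that adaptive strategies use that room.

### B. Achievable sensing capacity

**Theorem 3.2:** For Bernoulli signals with $\alpha\le1/2$ and Hamming distortion,
$$C_{\rm ad}(b\alpha)=(1+o(1))\min\left\{\frac{\rho}{2\ln(1/b)},\ \frac{\frac12\ln(1+\rho)}{R_X(b\alpha)}\right\},\tag{3}$$
where $R_X(b\alpha)=H(\alpha)-H(b\alpha)$, in each of the following limits:

- (i) $b\to0$, uniformly in $\alpha\in(0,1/2]$ and $\rho>0$;
- (ii) $b$ fixed, $\alpha\to0$ and $\rho\alpha\to\infty$;
- (iii) $b$ fixed, $\alpha\to0$ and $\rho\alpha\to0$.

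*Proof:* See Appendix B. ∎

Two examples show the difference from (1). First fix $\rho$ and $b$, and let $\alpha\to0$. The bound (1) tends to zero, whereas $C_{\rm ad}\to\rho/(2\ln(1/b))$.

Next fix $b$ and let $\rho\alpha\to\infty$ with $\ln(\rho\alpha)=o(L)$. The optimal number of sensors per target is
$$\frac1{\alpha C_{\rm ad}}\to2(1-b).$$
By (1), this number diverges for every nonadaptive design.

**Theorem 3.3:** Fix the law of $A$ and $b\in(0,1)$, and use squared error. There is $c>0$ such that
$$C_{\rm ad}(b\alpha)\ge c\min\{\rho,1/\alpha\}\qquad\text{for all }\alpha\in(0,1],\ \rho>0.$$
For each $\gamma\ge1$ there are $c'$ and $\alpha_0>0$ such that
$$C_{\rm ad}(b\alpha)\le c'\min\{\rho,1/\alpha\}\qquad\text{for }\alpha\le\alpha_0,\ \rho\le\alpha^{-\gamma}.$$

*Proof:* See Appendix C. ∎

## IV. Effect of Adaptive Sensing Modalities

### A. Row power and total energy

It is convenient to count rows and energy separately. A *plan* is a sequence of strategies, free of the power constraint, whose number of rounds does not depend on $n$. The rows of a round depend only on the seed and on earlier rounds.

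A plan has *cost* $(\delta,\tau)$ and *distortion* $d$ if there are constants with $\sum_r\delta_r\le\delta$ and $\sum_r\tau_r\le\tau$ such that, with probability tending to one:

- round $r$ uses at most $\delta_rn+o(n)$ rows and $\tau_rn+o(n)$ energy;
- the average distortion is at most $d+o(1)$.

Take a strategy on a fixed finite block, with bounded rows, bounded energy and finite mean distortion, and repeat it in parallel on disjoint blocks. By the law of large numbers this is a plan. Its cost and distortion are the expected values per coordinate.

**Lemma 4.1:** A plan of cost $(\delta,\tau)$ and distortion $d<d_0$ gives $C_{\rm ad}(d_0)\ge1/\max\{\delta,\tau/\rho\}$.

*Proof:* Let the plan have $r_0$ rounds. Split the signal into $S$ equal sections, and let section $i$ perform round $r$ in time slot $i+r$. Fix $\epsilon>0$ and put $M=\lceil(\max\{\delta,\tau/\rho\}+\epsilon)n/S\rceil$.

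With probability tending to one, each slot requests at most $M$ rows, of total energy at most $M\rho$. Otherwise we give up. Add zero rows to obtain a matrix $G$ with $M$ rows.

Every real symmetric matrix is orthogonally similar to one with constant diagonal. Applying this to $GG^T$ gives an orthogonal $O$ such that each row of $OG$ has squared norm at most $\rho$. Measure with $OG$ and multiply the outputs by $O^T$. This reproduces the requested measurements, with white Gaussian noise.

At most $(S+r_0)M$ rows are used. Let $S\to\infty$ and $\epsilon\to0$. ∎

### B. Packing searches into the digits of a measurement

**Lemma 4.2:** For each $\epsilon>0$ there is $\tau_0$ with the following property. For $\alpha\le1/2$ and $\tau\ge\tau_0$, there is a strategy on a finite block of Bernoulli coordinates, divided into batches of equal size $n_0\ge1/\alpha$, such that:

- each batch is recovered exactly with probability at least $1-\epsilon$;
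- the energy per coordinate is at most $\tau$;
- the number of rows per coordinate, including one spare row per batch, is at most $(1+\epsilon)\,2H(\alpha)/\ln(\tau/\alpha)$.

*Proof:* It suffices to prove the claim for small $\epsilon$ with $O(\epsilon)$ in place of $\epsilon$, the implied constants being absolute. Put $\kappa=\epsilon^{-5}$ and $H=H(\alpha)$.

**Case 1: $\ln\tau\ge\kappa L$.** Here random hashing suffices. Take $s=\lfloor(1-2\epsilon)\ln\tau/(2H)\rfloor$ coordinates, so that $s\alpha\ge\kappa/8$. Let $\mathcal U$ be the set of binary strings of length $s$ with probability at least $e^{-(1+\epsilon)sH}$. Then $|\mathcal U|\le\tau^{(1-\epsilon)/2}$.

The log probability of the signal has variance at most $s\alpha L^2$. By Chebyshev's inequality, the signal lies outside $\mathcal U$ with probability at most $1/(\epsilon^2s\alpha)\le\epsilon^2$.

Draw independent weights uniformly from $\{1,\dots,Q\}$, where $Q=\lceil\epsilon^{-2}\tau^{(1-\epsilon)/2}\rceil$. Measure the weighted sum once, with gain $2/\epsilon$. Rounding fails to recover the sum with probability at most $\epsilon^2$. Another member of $\mathcal U$ has the same sum with probability at most $|\mathcal U|/Q\le\epsilon^2$.

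The energy per coordinate is at most $4Q^2/\epsilon^2$, which is at most $\tau$ for large $\tau_0$. Let a batch consist of $\lceil1/\epsilon\rceil$ such strings. Since $\ln(\tau/\alpha)\le(1+1/\kappa)\ln\tau$, all three claims follow.

**Case 2: $\ln\tau<\kappa L$.** Put $K=\lceil\kappa/\epsilon\rceil$ and $n_0=\lfloor(1-\epsilon)K/\alpha\rfloor$. Let $c_u$ be the number of targets in batch $u$. Chebyshev's inequality gives $\Pr(c_u>K)\le\epsilon$.

Choose a prime $B>K$, depending only on $\epsilon$, so large that
$$B^\epsilon\ge2,\qquad Q:=\lceil KB/\epsilon\rceil+1\le B^{1+\epsilon}.$$
Let $J$ be the least integer with $B^J\ge n_0$, and put $\Lambda=J\ln B$. Since $L>\kappa^{-1}\ln\tau_0$, a large $\tau_0$ ensures $L\le\Lambda\le(1+\epsilon)L$. Put $a=\sqrt{K/\epsilon}$.

*The search in one batch.* Label the coordinates by distinct strings of $J$ digits in base $B$. First measure $c_u$ with a separate row of gain $a$, and round. This fails with probability $O(\epsilon)$.

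Before stage $j$, we know how many targets have each prefix of length $j-1$. For a prefix holding $c\ge1$ targets, make $c$ integer queries. Query $r\in\{1,\dots,c\}$ gives weight $z^r\bmod B$ to a coordinate with that prefix and next digit $z$, and weight zero to coordinates with other prefixes.

Modulo $B$, the answers are the first $c$ power sums of the targets' next digits. If $c\le K<B$, Newton's identities determine those digits with multiplicity. Hence $J$ stages locate all targets.

Add zero queries so that each stage has exactly $K$ queries. If the estimated count is outside $[0,K]$, or the answers are inconsistent, make all later queries zero. Whatever errors occur, query number $i\in\{0,\dots,JK-1\}$ has weights in $\{0,\dots,B-1\}$ and support of size at most
$$B^{J-\lfloor i/K\rfloor}\le n_0B^{2-i/K}.\tag{4}$$

*Packing.* Put
$$\mu=\frac{(2+3\epsilon)\Lambda}{\Lambda+(1-\epsilon)\ln\tau},\qquad M=\lceil\mu K\rceil\le3K.$$
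Divide the queries of each batch into epochs $h=0,1,\dots$ of $M$ consecutive queries, filling the last epoch with zero queries. Every epoch index satisfies $h\le J/\mu$.

Time slot $t$ consists of $M$ successive measurements, during which batch $t-h$ performs epoch $h$. The $i$th measurement of the slot is
$$Y=a\sum_hQ^hv_h+N,$$
where $v_h$ is the answer to the $i$th query of that epoch. Batch $t-h$ decodes $v_h$ by rounding $Y/(aQ^h)$ and reducing modulo $Q$.

*Errors.* Consider batch $u$ in epoch $h$. The higher terms contribute a multiple of $Q$ to $Y/(aQ^h)$, so they have no effect. The lower terms always belong to batches $u+1,u+2,\dots$ and contribute at most
$$W_u=\sum_{r\ge1}Bc_{u+r}Q^{-r}.$$
This bound is the same in every epoch, and $\mathbf EW_u\le KB/(Q-1)\le\epsilon$.

If $c_u\le K$, the answers of batch $u$ are less than $Q$. They are then all decoded correctly provided $W_u<1/4$ and each noise in epoch $h$ satisfies $|N|<aQ^h/4$. These two conditions fail with probability at most
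$$4\epsilon+\sum_{h\ge0}\frac{16M}{a^2Q^{2h}}=O(\epsilon).$$

*Energy.* Different batches have disjoint supports, so their energies add. By (4), the energy per coordinate is at most
$$a^2+Ma^2B^4\sum_{0\le h\le J/\mu}Q^{2h}B^{-\mu h}.$$
By the choice of $\mu$,
$$Q^{2h}B^{-\mu h}\le B^{-\epsilon h}B^{(2+3\epsilon-\mu)J/\mu}\le2^{-h}\tau^{1-\epsilon}.$$
The total is at most $a^2+6Ka^2B^4\tau^{1-\epsilon}$, which is at most $\tau$ for large $\tau_0$.

*Rows.* Take enough batches that the partly filled slots at the start and end add at most a fraction $\epsilon$. Each batch then costs at most $(1+\epsilon)M+2$ rows, including the count and the spare row. Since $\mu K\ge2K/(1+\kappa)\ge1/\epsilon$, the number of rows per coordinate is at most
$$(1+O(\epsilon))\mu\alpha\le(1+O(\epsilon))\frac{2\alpha L}{L+\ln\tau}.$$
Finally, $\alpha L\le H$. ∎

### C. Confirming the estimates

We use the following *padding* argument. Suppose a set of coordinates contains $u_0n+o(n)$ zeros and $u_1n+o(n)$ ones in probability, for known constants $u_0,u_1$. Suppose also that $u_0\le(1-\alpha')\beta$ and $u_1\le\alpha'\beta$.

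Add known dummy zeros and ones to reach length $\beta n$ and density $\alpha'+o(1)$, and shuffle uniformly. The decoder simulates the contributions of the dummies. The shuffled vector can be coupled with an i.i.d. Bernoulli$(\alpha')$ vector so that they differ in $o(n)$ places. A strategy repeated on finite blocks therefore has the same limiting cost and distortion on both.

**Lemma 4.3:** For each $\epsilon>0$ there is $\tau_0$ such that, for Bernoulli signals with $\alpha\le1/2$, all $\tau\ge\tau_0$ and all $b\in(0,1)$, some plan has Hamming distortion less than $b\alpha$ and cost
$$\left((1+\epsilon)\frac{2H(\alpha)}{\ln(\tau/\alpha)},\ \ 2(1+\epsilon)\ln\frac1b+4\tau\right).$$

*Proof:* Apply Lemma 4.2 with a parameter $\epsilon'\le1/16$. Choose $z>0$ with $\Pr(N>z)=\epsilon'$, and put $a=z+\sqrt{2\ln(8/b)}$.

For a batch $\mathbf x$ with binary estimate $\hat{\mathbf x}$, use the spare row $\mathbf w=a(\mathbf 1-2\hat{\mathbf x})$. If the estimate has $j$ errors, then
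$$Y-\langle\mathbf w,\hat{\mathbf x}\rangle=aj+N.$$
Accept the batch if this is at most $z$. For $j\ge1$ the acceptance probability is at most $e^{-(aj-z)^2/2}\le(b/8)^{j^2}$. Hence the expected number of accepted errors is at most $b/8$ per batch, and at most $b\alpha/8$ per coordinate.

A batch is rejected with probability at most $2\epsilon'$. Its target count has second moment at most $2(\alpha n_0)^2$. By Cauchy–Schwarz, rejected batches hold at most a fraction $\beta=2\sqrt{\epsilon'}\le1/2$ of the ones, in the limit. They hold at most a fraction $4\epsilon'\le\beta$ of the zeros.

Pad the rejected coordinates to length $\beta n$ and density $\alpha$, and repeat. Stop after $r$ passes, where $\beta^r<b/4$, and estimate the remaining coordinates by zero. The total distortion is at most $b\alpha/2$.

The total cost is at most $1/(1-\beta)$ times that of the first pass. That pass has energy at most $\tau+a^2$ per coordinate, and
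$$a^2\le2(1+\epsilon')\ln(1/b)+O_{\epsilon'}(1).$$
Choose $\epsilon'$ small and then $\tau_0$ large. ∎

### D. Unknown amplitudes and delayed cancellation

With real amplitudes, reduction modulo $Q$ no longer removes the stronger signals. Instead, each search waits until the stronger searches sharing its measurements have finished, and then subtracts them.

**Lemma 4.4:** Fix the law of $A$ and $b\in(0,1)$. There is $c_1$ such that, for every $\alpha\in(0,1]$, some plan has cost $(c_1\alpha,c_1)$ and squared error less than $b\alpha$.

*Proof:* Choose $T\ge1$ with $\mathbf E[A^2;|A|>T]\le b/4$, and put $\eta_0=b/(8T^2)$. If $\alpha>\eta_0/2$, measure each coordinate separately with a large constant gain.

Otherwise let $s\ge2$ be the largest power of two with $\eta:=s\alpha\le\eta_0$. Then $\eta>\eta_0/2$. Divide the coordinates into groups of size $s$. For a power of two $\lambda\ge4$, chosen below, put
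$$\lambda_j=\lambda^{2^j},\qquad a_j=\lambda_j^8\qquad(j\ge1).$$

*The search in one group.* We select nested cells $S_1\supset S_2\supset\cdots$ from fixed nested partitions, starting with the whole group. Stage $j$ splits $S_j$ into $\lambda_j^{34}$ equal cells, or into singletons if it has fewer elements than that. The cells are labelled by strings $(z_1,\dots,z_{34})$ of digits in base $\lambda_j$.

The stage uses 35 rows supported on $S_j$. Row $0$ has constant weight $a_j$, and row $r\ge1$ has weight $a_jz_r/\lambda_j$. From the outputs $y_0,\dots,y_{34}$, estimate $z_r$ by rounding $\lambda_jy_r/y_0$. These digits select $S_{j+1}$; an invalid label is replaced by any valid one.

Suppose $S_j$ holds exactly one target, of magnitude at least $1/\lambda_j$, and each output has error at most $\lambda_j^5$. Then
$$\Big|\frac{\lambda_jy_r}{y_0}-z_r\Big|\le\frac{2\lambda_j^6}{\lambda_j^7-\lambda_j^5}<\frac12,\tag{5}$$
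so the target stays in $S_{j+1}$.

Let $J$ be the first stage that leaves a single coordinate. Measure that coordinate with a separate row of gain $a_J$, and divide the output by $a_J$ to estimate it. Estimate the rest of the group by zero.

For $2\le j\le J$ we have $|S_j|/s\le\lambda_j^{-17}$. In particular $a_J^2/s\le1$ if $J\ge2$. The energy per coordinate is therefore at most
$$36\lambda_1^{16}+35\sum_{j\ge2}\lambda_j^{-1},$$
which does not depend on $\alpha$.

*The schedule.* Put $r_j=2^{J-j}-1$. At time $t$ we take 35 measurements. Their rows are the sums over $j$ of the stage $j$ rows of group $t+r_j$, omitting groups that do not exist. We then decode stage $J$ of group $t$ and take its final measurement. Thus group $u$ finishes at time $u$.

Stage $j$ of group $u$ is measured at time $u-r_j$. The stronger signals in those measurements belong to the groups $u-r_j+r_i$ with $i>j$. Since $r_j=2r_{j+1}+1$,
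$$u-r_j+r_i\le u-r_{j+1}-1.$$
So these groups finish before stage $j+1$ of group $u$ is due. Just before it is due, we subtract their estimated contributions and decode stage $j$. The weaker signals are treated as noise.

A block of $2^J$ groups takes at most $2^{J+1}$ time steps. It uses at most 72 rows per group, hence at most $144\alpha/\eta_0$ rows per coordinate.

*Interference.* Let $F_j$ be the event that $S_j$ contains a target other than the final coordinate of its group. Let $f_j$ be the maximum of $\Pr(F_j)$ over groups, with $f_{J+1}=0$. Outside $F_i$, subtracting stage $i$ of a group leaves an error of at most $a_i|N'|/a_J$, where $N'$ is the noise in its final measurement.

Consider an output used at stage $j$, and suppose that $F_i$ fails for the group at each stronger stage $i$. The error in that output is at most
$$|N|+\sum_{i<j}a_i\|\mathbf x^{(i)}\|_1+\sum_{i>j}\frac{a_i}{a_J}|N_i'|,$$
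where $\mathbf x^{(i)}$ is the signal of the group at stage $i$. Since $\mathbf E\|\mathbf x^{(i)}\|_1\le1$, this expression has unconditional mean at most $3+2\lambda_j^4\le3\lambda_j^4$. By Markov's inequality and a union bound, some output of stage $j$ has error above $\lambda_j^5$ with probability at most
$$\sum_{i>j}f_i+105/\lambda_j.\tag{6}$$

*Weak targets.* Let $w_j$ be the maximum over groups of the probability that $S_j$ contains a target of magnitude below $1/\lambda_j$. For $j\le4$ we use $w_j\le\Pr(|A|<1/\lambda)$.

For $j\ge5$ put $h=j-4$. Until $S_{h+1}$ is selected, a coordinate $i$ of the group receives energy at most $70a_h^2=70\lambda_j$. For $|x|<1/\lambda_j$, Lemma 6.1 and Pinsker's inequality give
$$\Pr(i\in S_{h+1}\mid X_i=x)\le\Pr(i\in S_{h+1}\mid X_i=0)+5\lambda_j^{-1/2}.$$
The first term on the right is at most $2\Pr(i\in S_{h+1})$. Also $S_j\subset S_{h+1}$ and $|S_{h+1}|/s\le\lambda_j^{-2}$. Multiplying by $\alpha$ and summing over $i$ gives $w_j\le6\lambda_j^{-1/2}$.

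*Distortion.* Two targets share a cell of the $j$th partition with probability at most $\eta^2|S_j|/s$. By (5) and (6),
$$f_j\le f_{j+1}+\sum_{i>j}f_i+e_j,\qquad e_j=\eta^2\frac{|S_j|}s+w_j+\frac{105}{\lambda_j}.$$
Thus $\sum_{i\ge j}f_i\le3\sum_{i>j}f_i+e_j$, and so
$$f_1\le\sum_{j=1}^J3^{j-1}e_j\le\eta^2+o(1)\qquad(\lambda\to\infty),$$
uniformly in $\alpha$ and $J$.

If $c$ is the number of targets in a group, then $\mathbf E[c\,\mathbf 1_{F_1}]\le f_1+\mathbf E\,c(c-1)\le f_1+\eta^2$. The expected squared error of the group is therefore at most
$$a_J^{-2}+\eta\,\mathbf E[A^2;|A|>T]+T^2(f_1+\eta^2)\le b\eta/2+o(1).$$
Since $\eta>\eta_0/2$, a large $\lambda$ independent of $\alpha$ makes this less than $b\eta=b\alpha s$. Repeating the block gives the plan. ∎

## V. Comparison with Existing Compressed Sensing Bounds

Fix $\rho\alpha$, the amplitude law and the relative squared error, and let $k=\alpha n$. Bound (1) requires order $k\ln(n/k)$ nonadaptive measurements. Theorem 3.3 shows that the adaptive optimum is of order $k$.

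The closest earlier construction is that of Indyk, Price and Woodruff [8]. The search within one group in Lemma 4.4 is their idea: it reads a location from a ratio of measurements and shrinks the cell at a doubly exponential rate. Run separately for each target, it costs order $k\ln\ln(n/k)$ rows. The new step is the schedule that places all its stages in a bounded number of rows per target.

The papers [8], [9], [13], [14] treat worst-case signals with the noise inside the signal, and we make no claim about that model. The lower bounds in [14] and [9] concern a single target and a limited number of rounds, respectively. Our schedule uses many targets, and its number of rounds grows as $\alpha\to0$.

The energy term in (3) comes from sequential testing [17]. The divergence argument behind it is used in [3], [5], [12], and adaptive savings in energy are known from [7], [11]. Theorem 3.2(i) adds that the optimal energy and the optimal number of rows can be attained together, both with their leading constants.

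Three other ingredients are classical. Superposition with cancellation goes back to Cover [6]. Recovery from power sums is the principle of BCH decoding. The confirmation step in Lemma 4.3 follows Yamamoto and Itoh [18].

We have not determined the leading constant for general amplitudes, or for Bernoulli signals when $b$ and $\rho\alpha$ are both fixed.

## VI. Appendix

**Lemma 6.1:** Fix a coordinate $i$ and a time. Let $P_x$ be the law of the seed and the outputs up to that time, given $X_i=x$. Put $e_i(x)=\mathbf E[\sum_tg_{ti}^2\mid X_i=x]$, with the sum taken up to that time. Then
$$D(P_x\|P_{x'})\le\tfrac12(x-x')^2e_i(x).$$

*Proof:* Reveal the other coordinates, which can only increase the divergence. Given these and the past, the two laws of $Y_t$ are Gaussian with unit variance, and their means differ by $g_{ti}(x-x')$. Apply the chain rule. ∎

### A. Proof of Theorem 3.1

Let $\mathcal F_t$ be generated by the seed and $Y_1,\dots,Y_t$. Put
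$$\Sigma_t=\operatorname{Cov}(\mathbf X\mid\mathcal F_t),\qquad V_t=\mathbf g_t^T\Sigma_{t-1}\mathbf g_t,$$
$$\Delta_t=\operatorname{tr}\Sigma_{t-1}-\mathbf E[\operatorname{tr}\Sigma_t\mid\mathcal F_{t-1}].$$
The sum telescopes to give $\sum_t\mathbf E\Delta_t\le n\alpha$.

Given $\mathcal F_{t-1}$, the conditional mean is at least as accurate as the best affine estimate from $Y_t$. Hence $\Delta_t\ge\|\Sigma_{t-1}\mathbf g_t\|^2/(1+V_t)$. By Cauchy–Schwarz,
$$\frac{V_t^2}{1+V_t}\le\|\mathbf g_t\|^2\Delta_t.$$
Consequently
$$\tfrac12\ln(1+V_t)=\operatorname{arsinh}\frac{V_t}{2\sqrt{1+V_t}}\le\operatorname{arsinh}\Big(\tfrac12\|\mathbf g_t\|\sqrt{\Delta_t}\Big).$$
A Gaussian law maximizes entropy at given variance. Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ and Cauchy–Schwarz then give
$$I(\mathbf X;\mathcal F_m)\le\sum_t\mathbf E\,\tfrac12\ln(1+V_t)\le m\operatorname{arsinh}\Big(\tfrac12\sqrt{\rho\alpha n/m}\Big).\tag{7}$$

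Let $R$ be achievable. On the event of excess distortion, replace $\hat{\mathbf X}$ by $(x_0,\dots,x_0)$. The modified estimate carries at most $I(\mathbf X;\mathcal F_m)+\ln2$ nats about $\mathbf X$. By uniform integrability its mean distortion is at most $d_0+o(1)$. The rate distortion converse gives
$$nR_X(d_0+o(1))\le I(\mathbf X;\mathcal F_m)+\ln2.$$
With (7), this proves the first inequality of (2) for $R$. Achievable rates are therefore bounded, and the inequality passes to their supremum. The second inequality follows from $e^{2y}\le2+4\sinh^2y$.

For a nonadaptive strategy, $\mathbf EV_t\le\alpha\,\mathbf E\|\mathbf g_t\|^2$. Jensen's inequality bounds the middle term of (7) by $\frac m2\ln(1+\rho\alpha)$, which gives (1). ∎

### B. Proof of Theorem 3.2

Write $C=C_{\rm ad}(b\alpha)$ and $R_X=R_X(b\alpha)$. In (i), the bound $H(b\alpha)\le b\alpha\ln(e/(b\alpha))$ shows that $R_X\sim H(\alpha)$ uniformly. In (ii) and (iii), $R_X\sim(1-b)\alpha L$.

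The ratio $\rho\alpha L/\ln(1+\rho)$ tends to infinity in (ii), since $\ln(1+\rho)\le L+\ln(1+\rho\alpha)$. It tends to zero in (iii), as one sees by treating $\rho\ge\alpha^{-1/2}$ and $\rho<\alpha^{-1/2}$ separately. So the minimum in (3) is the second term in (ii) and the first term in (iii).

**Upper bounds.** Suppose $R_X\ge\alpha/2$, as is eventually true in all three limits. By (2), $y=CR_X$ satisfies $y\le\frac12\ln(2+2\rho y)$. Hence
$$CR_X\le\tfrac12\ln\rho+O(\ln\ln\rho)\qquad(\rho\to\infty),\tag{8}$$
with an absolute implied constant.

At an achievable rate, the miss probability averaged over coordinates is at most $b+o(1)$. The average false alarm probability is at most $f+o(1)$, where $f=b\alpha/(1-\alpha)\le b$. The expected energy equals $\sum_i[(1-\alpha)e_i(0)+\alpha e_i(1)]$. If $b+f<1$, then Lemma 6.1, data processing and convexity of divergence give
$$\frac\rho C\ge2(1-\alpha)D(1-f\|b)+2\alpha D(1-b\|f).\tag{9}$$

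In (ii), the upper bound is (8). In (iii), $f\to0$ and (9) gives $\rho/C\ge(2-o(1))\ln(1/b)$.

In (i), (9) gives $\rho/C\ge2D(1-b\|b)\sim2\ln(1/b)$, which is the first bound in (3). Given $\epsilon>0$, (8) gives the second bound within a factor $1+\epsilon$ for $\rho\ge\rho_0(\epsilon)$. For $\rho<\rho_0$ and small $b$, the first term is the minimum.

**Achievability in (i).** Put
$$\delta_*=\max\left\{\frac{2\ln(1/b)}\rho,\ \frac{2H(\alpha)}{\ln(1+\rho)}\right\},\qquad\tau=\epsilon\rho\delta_*.$$
Then $\tau\ge2\epsilon\ln(1/b)\to\infty$ and $\tau/\alpha\ge\epsilon\rho/\ln(1+\rho)$. Use the first fact for bounded $\rho$ and the second for large $\rho$. For small $b$ they give
$$\ln(\tau/\alpha)\ge(1-\epsilon)\ln(1+\rho),$$
uniformly in $\alpha$ and $\rho$.

Lemma 4.3 now supplies a plan of cost $(1+O(\epsilon))(\delta_*,\rho\delta_*)$. By Lemma 4.1, $C\ge(1-O(\epsilon))/\delta_*$.

**Achievability in (ii).** Estimate a fraction $b-\epsilon$ of the coordinates by zero. Apply (i) to the rest, with relative distortion $\epsilon/2$. The energy term is eventually inactive, so
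$$C\ge(1-\omega(\epsilon))\frac{\frac12\ln(1+\rho)}{(1-b+\epsilon)H(\alpha)},$$
where $\omega(\epsilon)\to0$ as $\epsilon\to0$. Let $\epsilon\to0$.

**Achievability in (iii).** Fix $b'\in(0,b)$ and small $a,\phi>0$. Form groups of $\lfloor\eta/\alpha\rfloor$ coordinates, with $\eta$ chosen below. Measure the sum of each group with gain $a$, at most $T$ times. Discard the group, estimating it by zero, as soon as
$$Z_t=\sum_{r\le t}(aY_r-a^2/2)\le\ln b'.$$
Given any positive number of targets, $e^{-Z_t}$ is a supermartingale. Such a group is therefore discarded with probability at most $b'$.

For an empty group, let $t_*$ be the crossing time without the limit $T$. The walk has drift $-a^2/2$. Its mean overshoot is at most $2a$, because a Gaussian law has decreasing mean residual life. Wald's identity gives
$$a^2\mathbf Et_*\le2\ln(1/b')+4a.$$

Choose $T$ with $\Pr(t_*>T)\le\phi$, and put $\eta=\phi/(1+a^2T)$. A group is nonempty with probability at most $\eta$. Per coordinate, the screening thus uses $O(\alpha)$ rows and energy at most $2\ln(1/b')+4a+\phi$. In the limit it retains at most a fraction $2\phi$ of the coordinates.

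Pad the retained coordinates to length $4\phi n$ and density $\alpha/(4\phi)$. Apply Lemma 4.3 with $\epsilon=1$, a fixed $\tau\ge\max\{\tau_0,1\}$ and relative distortion $b-b'$. Per original coordinate, this adds $O(\alpha)$ rows and energy at most $\phi$ times a constant depending only on $b-b'$. The total distortion is less than $b\alpha$.

Since $\alpha=o(1/\rho)$, the energy determines the maximum in Lemma 4.1. Let $a,\phi\to0$ and then $b'\to b$. This gives $\liminf C/\rho\ge1/(2\ln(1/b))$. ∎

### C. Proof of Theorem 3.3

The lower bound follows from Lemmas 4.1 and 4.4.

For the upper bound, choose $\theta>0$ with $c_0:=\mathbf E(|A|-\theta)_+^2-b>0$. Choose $T$ with $\mathbf E[A^2;|A|>T]\le c_0/2$, and put $q=c_0/(4T^2)$.

At an achievable rate $R$, let $(X,\hat X)$ be the pair at a uniformly random coordinate, and put $Z=\mathbf 1\{|\hat X|>\theta\}$. As $n\to\infty$, the distortion requirement and uniform integrability give
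$$\Pr(Z=1,X=0)\le\frac{b\alpha}{\theta^2}+o(1),\qquad\mathbf E[(|X|-\theta)_+^2(1-Z)]\le b\alpha+o(1).\tag{10}$$
For large $n$, the second inequality implies
$$\Pr(Z=1,\ |X|\le T\mid X\ne0)\ge q.\tag{11}$$

Put $\bar e=\frac1n\sum_ie_i(0)\le\rho m/((1-\alpha)n)$. By Lemma 6.1, Pinsker's inequality and Jensen's inequality, the left side of (11) is at most
$$\Pr(Z=1\mid X=0)+\tfrac12T\sqrt{\bar e}.$$
For small $\alpha$ the first term is at most $q/2$, by (10). Hence $\bar e\ge(q/T)^2$, and so $C_{\rm ad}\le2(T/q)^2\rho$.

Inequalities (10) and (11) also hold for every scalar test channel with mean squared error at most $b\alpha$. For such a channel, $\Pr(Z=1)\le\alpha(1+\theta^{-2})$. Therefore
$$I(X;\hat X)\ge\alpha D\big(\Pr(Z=1\mid X\ne0)\,\big\|\,\Pr(Z=1)\big)\ge\alpha\Big(q\ln\frac1{\alpha(1+\theta^{-2})}-\ln2\Big).$$
Thus $R_X(b\alpha)\ge q\alpha L/2$ for small $\alpha$.

Finally put $y=\alpha C_{\rm ad}$. If $\rho\le\alpha^{-\gamma}$, then (2) gives
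$$qLy\le\gamma L+\ln(2+y).$$
So $y$ is bounded independently of $\alpha$ and $\rho$, which completes the proof. ∎
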